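# Beyond Token Quotas: The Order Defect of Multi-Domain Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-mixing laws predict the loss from the number of tokens drawn from each domain and ignore their order. We determine how accurate this is for one-pass SGD on noiseless power-law regression with $K$ domains whose covariances need not commute. Suppose that static mixtures have risk of order $T^{-\beta}$ with $0<\beta<1$, and that a curriculum keeps each sampling weight within relative distance $\varepsilon$ of its evaluation weight. No such curriculum improves the exponent. In the worst case, the exponent of the last iterate drops by

$$\varepsilon^2\exp\Big(-\frac{\Theta(1)}{\varepsilon\sqrt K}\Big),$$

up to a factor $O(\ln(1/\varepsilon))$. Thus two domains and an arbitrarily small oscillation of their weights can change a scaling exponent. Yet for fixed $K$ the effect vanishes to every order in $\varepsilon$, and token counts determine the risk within a constant factor up to doubly exponential budgets. This protection ends at $K\approx\varepsilon^{-2}$. Without a bound on the amplitude, reordering two domains can turn the decay $T^{-\beta}$ into growth arbitrarily close to $T^{1-\beta}$, which is the worst possible.

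## 1 Introduction

Pretraining runs are planned with power laws in model size and data (Kaplan et al., 2020; Hoffmann et al., 2022). For a corpus with $K$ domains, these become mixing laws (Liu et al., 2025; Ye et al., 2025), which express the excess risk through the token counts $n_1,\dots,n_K$:

$$\mathcal E=F(n_1,\dots,n_K),\qquad\text{for example}\qquad F(n)=\sum_{k=1}^K c_k n_k^{-\beta_k}.\tag{1}$$

Zhao and Ren (2026) solve the separable example by water-filling and derive a sampling schedule whose running counts are optimal at every budget. They treat transfer between domains as a small perturbation of $F$. Passing from optimal counts to an optimal schedule uses the premise of (1), which we call the *quota principle*: two runs with equal counts have equal risk. For gradient flow on quadratic losses, the principle is exact when the domain Hessians commute. Domains that share features generally do not commute.

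Order is known to matter in some settings. Adversarial orderings can disrupt training (Shumailov et al., 2021), and effects of domain order have been measured in encoder pretraining (arXiv:2612.31812). Rukhovich et al. (2025) describe the local effect of exchanging two domains by a Lie bracket. In nonlinear networks, orders with matching counts can have different limits (arXiv:2612.36159). Evron et al. (2022) bound forgetting when each linear task is trained to convergence. Zhang and Du (2025) argue that bounded static reweighting preserves spectral exponents, whereas unbounded dynamic reweighting can accelerate learning. Standard power-law rates for SGD assume a fixed distribution (Berthier et al., 2020; Lin et al., 2024; Paquette et al., 2024). None of these results says whether a bounded curriculum preserves the exponent of the final checkpoint.

The closest analytic work concerns parabolic equations with coefficients that are only measurable in time. Regularity can fail for such equations (Fackler, 2017; Bechtel et al., 2024). The positive results of Disser et al. (2017) depend on the coefficients through their ellipticity constants, so they cannot distinguish two domains from infinitely many. That distinction turns out to govern the size of the effect.

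We measure the failure of the quota principle by the *order defect* $\Delta_K(\varepsilon)$. It is the largest loss of exponent that a curriculum of relative amplitude $\varepsilon$ on $K$ domains can cause. Our main result is that, for all $K\ge2$ and $0<\varepsilon\le1/2$,

$$\frac{c\,\varepsilon^2}{\ln(1/\varepsilon)}\exp\Big(-\frac{C}{\varepsilon\sqrt K}\Big)\;\le\;\Delta_K(\varepsilon)\;\le\;C\varepsilon^2\exp\Big(-\frac{c}{\varepsilon\sqrt K}\Big).\tag{2}$$

**Table 1.** Worst-case exponent of the last iterate. Token counts alone predict $\beta$ in every row.

| Curriculum | Domains | Exponent |
|---|---|---|
| Static, all weights positive | any $K$ | $\beta$ |
| Small amplitude $\varepsilon$ | fixed $K\ge2$ | $\beta-e^{-\Theta(1/\varepsilon)}$ |
| Small amplitude $\varepsilon$ | $K\ge\varepsilon^{-2}$ | $\beta-\varepsilon^{2+o(1)}$ |
| Any order, positive overall shares | $K=2$ | $\beta-1$ |

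The paper makes three contributions.

1. *Order stability (Section 3).* The upper bound in (2) holds for all domain geometries and arbitrarily fast switching. Its proof is a chaining argument over the spectrum.
2. *Order-induced exponent loss (Section 4.1).* Every power-law task can be split into domains that attain the lower bound in (2), using $O(\ln T)$ switches.
3. *Unrestricted order (Section 4.2).* With two domains and no amplitude bound, the worst-case loss of exponent is exactly one.

Section 2 states the model, Section 5 discusses consequences and limitations, and Appendices A–C contain complete proofs.

## 2 Problem Setup and Preliminaries

### 2.1 Domains and Curricula

Let $\mathcal H=\ell^2$. Domain $k$ is a distribution of features $\xi\in\mathcal H$ with second-moment operator $A_k$. All domains share the labels $\langle\xi,\theta^\star\rangle$. Given evaluation weights $\pi_k>0$ that sum to one, put

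$$A=\sum_k\pi_kA_k,\qquad \mathcal E(\theta)=\|A^{1/2}(\theta^\star-\theta)\|^2 .$$

A *curriculum* is a deterministic sequence of probability vectors $p_k(t)=\pi_k(1+\sigma_k(t))$. It has *amplitude* $\varepsilon$ if $|\sigma_k(t)|\le\varepsilon$ for all $k,t$. Its *shuffle* at budget $T$ is the static curriculum $T^{-1}\sum_{t<T}p(t)$, which has the same expected counts. One-pass SGD draws $\xi_t$ independently from the mixture $p(t)$ and sets

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta\langle\xi_t,\theta^\star-\theta_t\rangle\xi_t,\qquad\mathcal E_t=\mathbb E\,\mathcal E(\theta_t).$$

### 2.2 Structural Assumptions

**Assumption 1 (Power-Law Task).** Let $A_0=\operatorname{diag}(m^{-q})$ with $q>1$. We have $A\asymp A_0$ in the Loewner order, and $m^{-q}(\theta_m^\star)^2\asymp m^{-r}$ with $1<r<q+1$. Put $\beta=(r-1)/q\in(0,1)$.

By *the task* we mean $A_0$, $\theta^\star$ and the constants in these comparisons. The teacher lies in the completion of $\mathcal H$ under $\|A^{1/2}\cdot\|$, so labels are defined as $L^2$ limits. If $P_\mu$ is the spectral projection of $A_0$ onto $[\mu,2\mu]$, then for all small $\mu$,

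$$\|P_\mu\theta^\star\|^2\asymp\mu^{\beta-1},\qquad\|P_\mu A_0^{1/2}\theta^\star\|^2\asymp\mu^{\beta}.\tag{3}$$

**Assumption 2 (Moments and Step Size).** For every domain $k$ and all $a,b\in\mathcal H$,

$$\mathbb E_k\big[\langle\xi,a\rangle^2\langle\xi,b\rangle^2\big]\le R\langle a,Aa\rangle\langle b,A_kb\rangle,\qquad\text{and}\qquad\eta R\operatorname{tr}A\le\tfrac14 .$$

Gaussian domains satisfy the moment bound with $R=3/\min_k\pi_k$. Taking $a=b$ gives $A_k\preceq RA$, so $\eta A_k\preceq I/4$. No relation between the eigenvectors of different domains is assumed.

For a fixed task, define

$$\Delta_K(\varepsilon)=\sup\ \limsup_{T\to\infty}\frac{\ln\big(T^\beta\sup_p\mathcal E_T\big)}{\ln T}.$$

The inner supremum is over curricula of amplitude $\varepsilon$. The outer one is over families of $K$ domains, weights $\pi$ and step sizes satisfying the assumptions for some $R$.

### 2.3 Reduction to a Deterministic Propagator

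The operators $E_k=\pi_kA^{-1/2}A_kA^{-1/2}$ are positive semidefinite and sum to $I$. Conversely, every such family defines Gaussian domains. Put

$$B_t=I+\sum_k\sigma_k(t)E_k,\qquad\Psi_{t,s}=(I-\eta AB_{t-1})\cdots(I-\eta AB_s),\qquad G_T=\max_{s\le t\le T}\|\Psi_{t,s}\|^2 .$$

The residual $f_t=A^{1/2}(\theta^\star-\theta_t)$ satisfies $\mathbb Ef_t=\Psi_{t,0}f_0$.

**Lemma 1 (Baseline Rates and Propagator Bound).** *Suppose $b_-\le p_k(t)/\pi_k\le b_+$ for all $k,t$. The following hold for $T\ge1$, with constants depending only on the task, $\eta$ and $b_\pm$.*

1. *$cT^{-\beta}\le\mathcal E_T\le CT^{1-\beta}$, even if $b_-=0$.*
2. *If $b_->0$, then $T^{-1}\sum_{t<T}\mathcal E_t\le CT^{-\beta}$ and $\mathcal E_T\le CG_TT^{-\beta}$.*
3. *If $b_->0$, then $G_T\le(b_+/b_-)\exp\sum_{t<T}\max_k|\ln(p_k(t+1)/p_k(t))|$.*

The proof is in Appendix A. In particular, static mixtures with positive weights have risk $\asymp T^{-\beta}$, and no curriculum has a better exponent.

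## 3 Order Stability and the Finite-Budget Plateau

Part 3 of Lemma 1 charges for every change of weights. The next theorem does not depend on how often they change.

**Theorem 2 (Order Stability).** *There are universal constants $c,C>0$ such that every curriculum of amplitude $\varepsilon\le1/2$ on $K$ domains satisfies, for $T\ge1$,*

$$G_T\le CT^{\Delta_+},\qquad\Delta_+=C\varepsilon^2\exp\Big(-\frac c{\varepsilon\sqrt K}\Big).$$

*Consequently $c'T^{-\beta}\le\mathcal E_T\le C'T^{-\beta+\Delta_+}$, where $c',C'$ depend only on the task and $\eta$.*

*Proof sketch.* Treat the changing weights as a forcing term over $N$ octaves of time. An energy estimate bounds the feedback by $\varepsilon\sqrt N$. However, the forcing consists of $K$ fixed operators multiplied by scalar signals, so it also has norm at most $\varepsilon\sqrt K$ in a tensor norm. Chaining over $\ell$ nested partitions of the spectrum combines the two bounds into

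$$\varepsilon\sqrt K\,\ell+\varepsilon\sqrt{N2^{-\ell}} .$$

This is small for $N$ up to order $\varepsilon^{-2}\exp(c/(\varepsilon\sqrt K))$. The propagator then grows by at most a constant factor every $N$ octaves. Appendix B gives the full proof. ∎

**Corollary 3 (Doubly Exponential Plateau).** *If $\ln T\le1/\Delta_+$, every curriculum of amplitude $\varepsilon\le1/2$ has the same risk as its shuffle, up to a factor depending only on the task and $\eta$.*

Indeed, the shuffle also has amplitude $\varepsilon$, and $T^{\Delta_+}\le e$.

## 4 Order-Induced Exponent Loss

### 4.1 Arbitrarily Small Amplitude

One might expect the defect to vanish below some threshold amplitude. It does not, even for two domains.

**Theorem 4 (Exponent Loss at Every Amplitude).** *Fix a task, $K\ge2$ and $0<\varepsilon\le1/2$. There are $K$ Gaussian domains with uniform $\pi$ and $A=A_0$ that have the following property. For every admissible $\eta$, there are budgets $T\to\infty$ with bounded consecutive ratios, and for each of them a curriculum of amplitude $\varepsilon$ with $O(\ln T)$ switches, such that*

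$$\mathcal E_T\ge c'T^{-\beta+\Delta_-},\qquad\Delta_-=\frac{c\,\varepsilon^2}{\ln(1/\varepsilon)}\exp\Big(-\frac C{\varepsilon\sqrt K}\Big).$$

*Here $C$ is universal, $c>0$ depends only on the task, and $c'>0$ does not depend on $T$.*

*Proof sketch.* Use widely separated spectral bands and phases of geometrically decreasing length. In reversed time, each phase acts almost as an oblique projection. It empties one band and slightly perturbs all slower bands. We encode these perturbations by an analytic matrix function $W(z)$ with $W(0)=I$. Although each is of size $\varepsilon$, they accumulate to a rotation through an angle of order $\varepsilon\ln\frac1{1-z}$. A Hadamard switching pattern makes $W$ singular once this angle is of order $K^{-1/2}$. The resulting zero inside the unit disc is a growing mode, and it persists at finite band separation. Appendix C gives the full proof. ∎

**Corollary 5 (Order-Defect Law).** *The bounds (2) hold. In particular, for all sufficiently small $\varepsilon$ and uniformly in $K\ge2$,*

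$$\ln\frac1{\Delta_K(\varepsilon)}\asymp\ln\frac1\varepsilon+\frac1{\varepsilon\sqrt K}.$$

This follows by combining Theorems 2 and 4.

**Remark 6 (Two Domains).** For $K=2$, the curriculum alternates between the weights $(\frac12,\frac12)$ and $(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$. By (13), its excess over the shuffle becomes larger than any fixed factor at a budget $\exp\exp(O(1/\varepsilon))$. The doubly exponential scale in Corollary 3 is therefore correct. By Lemma 1, $o(\ln T)$ switches cannot change the exponent.

### 4.2 Unrestricted Order

**Proposition 7 (Maximal Loss with Two Domains).** *Fix $A_0$, $\theta^\star$ and $\delta>0$. There are two Gaussian domains satisfying Assumption 1 such that, for every admissible $\eta$ and along a sequence of budgets, some curriculum has $\mathcal E_T\ge cT^{1-\beta-\delta}$ while its shuffle has risk $\asymp T^{-\beta}$.*

The proof is in Appendix C.3. By Lemma 1, the growth exponent $1-\beta$ cannot be exceeded.

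## 5 Discussion

The quota principle fails at the level of exponents for every positive amplitude. Nevertheless, for a fixed number of domains, $\Delta_K(\varepsilon)=o(\varepsilon^j)$ for every $j$. No finite-order expansion of the exponent in the amplitude can detect the failure. This gives a rigorous reason to use count-based laws for moderate curricula on a few domains, even under strong transfer.

The granularity of the domains matters. Reweighting a few large sources and reweighting many small clusters have different worst-case behavior at the same amplitude, with a crossover at $K\approx\varepsilon^{-2}$.

At bounded amplitude the loss of exponent can be avoided. By Lemma 1 and convexity, the averaged iterate retains the rate $T^{-\beta}$. So does the last iterate of a schedule with bounded total variation, such as a single annealing between two positive mixtures.

The results concern noiseless linear regression, a constant step size and schedules fixed in advance. The domains in the lower bounds are built from the teacher, and we do not claim that natural corpora attain them. The constants in the two exponentials of (2) do not match, and the factor $\ln(1/\varepsilon)$ remains a gap when there are many domains.

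## Appendix A. Proofs for Section 2: Problem Setup and Preliminaries

**Proof of Lemma 1.** Write $A(t)=\sum_kp_k(t)A_k=A^{1/2}B_tA^{1/2}$, so that $b_-A\preceq A(t)\preceq b_+A$.

**Step 1: Comparison with a truncated teacher.** This is the classical potential argument for least mean squares (Cesa-Bianchi et al., 1996). Let $u$ keep the coordinates of $\theta^\star$ with $m^{-q}\ge1/T$. Then $\|u\|^2\le CT^{1-\beta}$ and $\mathcal E(u)\le CT^{-\beta}$. With $e=\langle\xi_t,\theta^\star-\theta_t\rangle$ and $e_u=\langle\xi_t,\theta^\star-u\rangle$,

$$\|\theta_{t+1}-u\|^2\le\|\theta_t-u\|^2-\eta e^2+\eta e_u^2+\eta^2\|\xi_t\|^2e^2 .$$

Summing Assumption 2 over an orthonormal basis of vectors $a$ gives $\eta\,\mathbb E[\|\xi_t\|^2e^2]\le\frac14\mathbb Ee^2$. Hence

$$\mathbb E\|\theta_T-u\|^2+\tfrac34\eta b_-\sum_{t<T}\mathcal E_t\le\|u\|^2+\eta b_+T\mathcal E(u)\le CT^{1-\beta}.$$

This proves the upper bound in part 1 and the average bound in part 2.

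It also gives $\|\mathbb E\theta_T\|^2\le CT^{1-\beta}$. For $\mu=c/T$ with $c$ small, (3) yields $\|P_\mu\theta^\star\|\ge2\|\mathbb E\theta_T\|$. By Jensen's inequality, $\mathcal E_T\ge\mathcal E(\mathbb E\theta_T)\gtrsim\mu\|P_\mu\theta^\star\|^2\gtrsim T^{-\beta}$.

**Step 2: Sampling noise.** Let $F_{t,s}=(I-\eta A(t-1))\cdots(I-\eta A(s))$, so that $\Psi_{t,s}A^{1/2}=A^{1/2}F_{t,s}$. Orthogonality of martingale increments and Assumption 2 give, for $s\le t\le T$,

$$\mathcal E_t\le G_T\mathcal E_s+\eta^2R\sum_{i=s}^{t-1}\mathcal E_i\operatorname{tr}\big(AF_{t,i+1}A(i)F_{t,i+1}^*\big).$$

Since $\eta A(i)\preceq I-(I-\eta A(i))^2$, telescoping gives $\eta\sum_iF_{t,i+1}A(i)F_{t,i+1}^*\preceq I$. The last term above is therefore at most $\frac14\max_{s\le i\le T}\mathcal E_i$. Maximizing over $t$ shows that $\mathcal E_T\le\frac43G_T\mathcal E_s$. Averaging over $s<T$ completes part 2.

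**Step 3: Bounded variation.** The map $I-\eta AB_t$ does not increase $\langle f,B_tf\rangle$, because it is conjugate by $B_t^{1/2}$ to the contraction $I-\eta B_t^{1/2}AB_t^{1/2}$. Also $B_{t+1}\preceq\max_k\frac{p_k(t+1)}{p_k(t)}B_t$. Multiplying these inequalities proves part 3. ∎

## Appendix B. Proofs for Section 3: Order Stability and the Finite-Budget Plateau

All constants in this appendix are universal. We write $A$ for $\eta A$, so $A$ is compact and $0\preceq A\preceq I/4$. Its eigenprojections are denoted by $\mathsf P_\lambda$.

### B.1 Supporting Lemmas

Fix integers $\tau,N\ge1$ and $\ell\ge0$, and put $T=2^N\tau$. Divide the integer times in $[0,T)$ into the blocks $I_0=[0,\tau)$ and $I_i=[2^{i-1}\tau,2^i\tau)$ for $1\le i\le N$. For a sequence $g=(g_t)_{t<T}$ in a Hilbert space, define

$$|g|_i^2=\frac1{|I_i|}\sum_{t\in I_i}\|g_t\|^2,\qquad\|g\|_2^2=\sum_i|I_i|^2|g|_i^2,\qquad\|g\|_*=\sup_\varphi\Big\|\sum_t\varphi_t\otimes g_t\Big\|.$$

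The supremum is over *test sequences*: sequences $\varphi$ in any auxiliary Hilbert space with $\max_i|\varphi|_i\le1$. Tensor products carry the Hilbert norm. Put

$$\mathcal D(v)=\ell\|v\|_*+\big(1+\sqrt{N2^{-\ell}}\big)\|v\|_2 .$$

For a vector-valued function $\Phi_s(\lambda)$, write $\Phi_s(A)v=\sum_\lambda\Phi_s(\lambda)\otimes\mathsf P_\lambda v$.

The next lemma adapts the dyadic argument behind the Rademacher–Menshov theorem and the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970). Oswald (1994) related triangular truncation to ordering effects in iterative solvers.

**Lemma 8 (Spectral Chaining).** *For $\lambda\in[0,1]$, let $\Phi(\lambda)=(\Phi_s(\lambda))_{s<T}$ be a sequence in a Hilbert space. Suppose that for every $i$, every $\lambda$ and all $\lambda_1<\dots<\lambda_m$,*

$$|\Phi(\lambda)|_i\le1,\qquad\sum_j|\Phi(\lambda_{j+1})-\Phi(\lambda_j)|_i^2\le1.\tag{4}$$

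*Then $\|\sum_s\Phi_s(A)v_s\|\le C\mathcal D(v)$.*

*Proof.* For any family $\Xi$, the Cauchy–Schwarz inequality in each eigenspace gives

$$\Big\|\sum_s\Xi_s(A)v_s\Big\|\le\sup_\lambda\Big(\sum_i|\Xi(\lambda)|_i^2\Big)^{1/2}\|v\|_2.\tag{5}$$

This settles $\ell=0$, so assume $\ell\ge1$.

Let $V(\lambda)$ be the supremum of $\sum_j\sum_i|\Phi(\lambda_{j+1})-\Phi(\lambda_j)|_i^2$ over partitions of $[0,\lambda]$. Then $0\le V\le N+1$, and for $\lambda<\lambda'$,

$$\sum_i|\Phi(\lambda')-\Phi(\lambda)|_i^2\le V(\lambda')-V(\lambda).$$

At level $j$, cut $[0,N+2)$ into $2^j$ equal half-open pieces and take their nonempty preimages under $V$. These form nested partitions of $[0,1]$ into intervals, each with at most two children. Choose a point $\lambda_J$ in each interval $J$, and let $\Phi^{(j)}(\lambda)=\Phi(\lambda_J)$ on each interval $J$ of level $j$.

The constant term $\Phi^{(0)}$ contributes at most $\|v\|_*$. By (5), the remainder $\Phi-\Phi^{(\ell)}$ contributes at most $\sqrt{(N+2)2^{-\ell}}\,\|v\|_2$.

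On an interval $J$ of level $j\ge1$, the difference $\Phi^{(j)}-\Phi^{(j-1)}$ equals a fixed sequence $d_J$, which is an increment of $\Phi$ inside the parent of $J$. The parents are disjoint, so (4) gives $\sum_J|d_J|_i^2\le2$ for every $i$. The spectral projections of distinct intervals are orthogonal. The squared contribution of level $j$ is therefore at most

$$\sum_J\Big\|\sum_sd_{J,s}\otimes v_s\Big\|^2=\Big\|\sum_s\Big(\bigoplus_Jd_{J,s}\Big)\otimes v_s\Big\|^2\le2\|v\|_*^2 .$$

Adding the $\ell$ levels proves the lemma. ∎

Let $k_\lambda(j)=\lambda(1-\lambda)^{j-1}$ for $j\ge1$, and $k_\lambda(j)=0$ otherwise. Define

$$\kappa_\lambda(t,s)=k_\lambda(t-s)-k_\lambda(t+s+1),\qquad(\mathcal Kv)_t=\sum_{s<T}\kappa_A(t,s)v_s .$$

Subtracting the reflected kernel follows the endpoint estimate for maximal regularity of Auscher and Axelsson (2011).

**Lemma 9 (Reflected Kernel).** *We have $\|\mathcal Kv\|_2\le C\|v\|_2$ and $\|\mathcal Kv\|_*\le C\mathcal D(v)$.*

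*Proof.* **Step 1: Distant blocks.** Let $t\in I_a$ and $s\in I_b$ with $|a-b|\ge2$. We claim that the total variation in $\lambda\in[0,1]$ satisfies

$$\operatorname{TV}\kappa_\cdot(t,s)\le C2^{-|a-b|}/|I_a|.\tag{6}$$

By unimodality, $\lambda(1-\lambda)^{j-1}$ and $\lambda^2(1-\lambda)^{j-1}$ have total variation at most $2/j$ and $8/j^2$. If $b\ge a+2$, only the reflected term is present, and its variation is at most $2/s$. If $a\ge b+2$, then $s\le t/2$ and

$$\kappa_\lambda(t,s)=\sum_{j=t-s}^{t+s}\lambda^2(1-\lambda)^{j-1},$$

whose variation is at most $C(s+1)/t^2$. This proves (6). Since $\kappa_0=0$, the same bound holds for $|\kappa_\lambda(t,s)|$.

**Step 2: The norm $\|\cdot\|_2$.** It suffices to work in one eigenspace. For $|a-b|\le1$, use Young's inequality and $\sum_jk_\lambda(j)\le1$. For the other blocks use (6). This gives

$$|I_a|\,|\mathcal Kv|_a\le C\sum_b2^{-|a-b|}|I_b|\,|v|_b ,$$

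and the first assertion follows by summing squares.

**Step 3: The norm $\|\cdot\|_*$.** For a test sequence $\varphi$, put $\Phi_s(\lambda)=\sum_t\kappa_\lambda(t,s)\varphi_t$. Then $\sum_t\varphi_t\otimes(\mathcal Kv)_t=\sum_s\Phi_s(A)v_s$. Since $\Phi(0)=0$, Lemma 8 applies once we verify the second condition in (4) up to a constant.

Fix a block $I_b$. By (6), the part of $\varphi$ on blocks with $|a-b|\ge2$ contributes total variation at most $C$ to each $\Phi_s$ with $s\in I_b$.

The remaining part $\varphi'$ has $\sum_t\|\varphi'_t\|^2\le4|I_b|$. It contributes $h_s-h_{-s-1}$, where $h_s(\lambda)=\sum_tk_\lambda(t-s)\varphi'_t$ for $s\in\mathbb Z$. The Fourier symbol of $k_\lambda$ is $\hat k_\lambda(z)=\lambda z/(1-(1-\lambda)z)$. For $|z|=1$ and $z\ne1$, we have $|1-(1-\lambda)z|\ge(\lambda+|1-z|)/3$, so

$$\int_0^1|\partial_\lambda\hat k_\lambda(z)|\,d\lambda=\int_0^1\frac{|1-z|\,d\lambda}{|1-(1-\lambda)z|^2}\le9 .$$

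Plancherel's theorem now gives $\sum_j\sum_{s\in\mathbb Z}\|h_s(\lambda_{j+1})-h_s(\lambda_j)\|^2\le C|I_b|$, as required. ∎

### B.2 Proof of Theorem 2 (Order Stability)

The class of curricula is closed under time shifts and reversal. Taking adjoints, it suffices to bound the solutions of

$$y_{t+1}=(I-B_tA)y_t .$$

Put $x_t=A^{1/2}y_t$, $g_t=Ay_t$ and $v_t=(B_t-I)g_t$.

**Step 1: Energy.** We have $x_{t+1}=(I-A^{1/2}B_tA^{1/2})x_t$, so $\|x_t\|^2-\|x_{t+1}\|^2\ge\frac12\|g_t\|^2$. Since $y_{t+1}-y_t=-B_tg_t$, it follows that $\|y_t\|^2\le C(1+t)\|y_0\|^2$. This proves the theorem when $\varepsilon$ exceeds a fixed constant $c_1>0$, because $C$ can then be chosen so that $\Delta_+\ge1$. Assume from now on that $\varepsilon\le c_1$.

**Step 2: The forcing.** We claim that

$$\|v\|_2\le\varepsilon\|g\|_2,\qquad\|v\|_*\le\varepsilon\sqrt K\,\|g\|_*.\tag{7}$$

The first bound holds because $\|B_t-I\|\le\varepsilon$. For the second, write

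$$\sum_t\varphi_t\otimes v_t=\sum_k(I\otimes E_k)\omega_k,\qquad\omega_k=\sum_t\sigma_k(t)\varphi_t\otimes g_t .$$

Each $\omega_k$ has norm at most $\varepsilon\|g\|_*$. Since $\sum_kE_k^2\preceq I$, the sum has norm at most $(\sum_k\|\omega_k\|^2)^{1/2}$.

**Step 3: The response.** On $[0,T)$ with $T=2^N\tau$, variation of constants gives

$$g_t=A(I-A)^tz-(\mathcal Kv)_t,\qquad z=y_0-\sum_{s<T}(I-A)^sv_s .$$

Write $\|z\|_{(\tau)}^2=\|z\|^2+\tau\|A^{1/2}z\|^2$. Both sequence norms of $(A(I-A)^tz)_t$ are at most $C\|z\|_{(\tau)}$, as we now check.

For $\|\cdot\|_2$, use $|I_i|\le t+\tau$ on $I_i$ and $\sum_t(t+\tau)\lambda^2(1-\lambda)^{2t}\le1+\tau\lambda$. For $\|\cdot\|_*$, a test sequence has $\sum_{t\le m}\|\varphi_t\|^2\le2m+\tau$. Jensen's inequality and summation by parts then give

$$\Big\|\sum_t\lambda(1-\lambda)^t\varphi_t\Big\|^2\le\sum_t\lambda(1-\lambda)^t\|\varphi_t\|^2\le2+\tau\lambda .$$

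Next, Lemma 8 applied to the monotone functions $\Phi_s(\lambda)=(1-\lambda)^s$ gives $\|z-y_0\|\le C\mathcal D(v)$. Since $\sum_s\lambda(1-\lambda)^{2s}\le1$, we also have $\tau\|A^{1/2}(z-y_0)\|^2\le\tau\sum_s\|v_s\|^2\le\|v\|_2^2$. Together with Lemma 9, these bounds yield a universal $C_1\ge1$ such that

$$X:=\|g\|_2+\|g\|_*\le C_1\big(\|y_0\|_{(\tau)}+\mathcal D(v)\big).\tag{8}$$

**Step 4: One window.** Choose

$$c_1=\frac1{6C_1},\qquad\ell=\Big\lfloor\frac{c_1}{\varepsilon\sqrt K}\Big\rfloor,\qquad N=\Big\lfloor\frac{c_1^22^\ell}{\varepsilon^2}\Big\rfloor\ge1 .$$

By (7), $\mathcal D(v)\le3c_1X$. Since $X$ is finite, (8) gives $X\le2C_1\|y_0\|_{(\tau)}$.

Now $y_t=y_0-\sum_{s<t}g_s-\sum_{s<t}v_s$. The first sum has norm at most $\|g\|_*$. The second has norm at most $C\mathcal D(v)$, by Lemma 8 with $\Phi_s=\mathbf 1_{s<t}$. Moreover, $\|x_t\|^2=\langle y_t,g_t\rangle$ is nonincreasing, so averaging over $I_N$ gives $T\|x_T\|^2\le2\|g\|_2\max_t\|y_t\|$. Hence, for a universal $C_0\ge2$,

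$$\max_{t\le T}\|y_t\|^2+T\|x_T\|^2\le C_0\big(\|y_0\|^2+\tau\|x_0\|^2\big).\tag{9}$$

**Step 5: Iteration.** Apply (9) to consecutive windows with $\tau=1,2^N,2^{2N},\dots$, restarting time in each. At most $1+(\log_2t)/N$ windows are needed to reach time $t\ge1$. Therefore

$$\|y_t\|^2\le2C_0\,t^{(\log_2C_0)/N}\|y_0\|^2 .$$

Finally, $1/N\le C\varepsilon^22^{-c_1/(\varepsilon\sqrt K)}$. This bounds $G_T$, and Lemma 1 gives the bounds on the risk. ∎

## Appendix C. Proofs for Section 4: Order-Induced Exponent Loss

The construction pairs a lacunary spectrum with a bounded symbol whose harmonic conjugate is logarithmically large. This pairing goes back to McIntosh's (1972) counterexample to Kato's square-root problem. Here we use it to produce an unstable switching cycle.

### C.1 Supporting Lemmas

Below, a *symbol* is a matrix function that has real Taylor coefficients and is analytic near the closed unit disc. Its norm is the supremum over that disc.

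**Lemma 10 (Resonant Switching Cycle).** *Let $n\in\{1,4,16,\dots\}$, $d=2n$, $\varepsilon\le1/2$ and $\chi=\varepsilon\sqrt n\le1$. There exist*

- *a $2\times2$ symbol $\Theta$ with $\Theta(0)=I$ and $\|\Theta^{\pm1}\|^2\le1+\varepsilon$,*
- *an orthonormal basis $o_1,\dots,o_d$ of $\mathbb R^n\otimes\mathbb R^2$, and*
- *diagonal $n\times n$ matrices $S_1,\dots,S_d$ with entries in $\{0,1\}$,*

*such that, with $\Theta_i=(I-S_i)\otimes I+S_i\otimes\Theta$,*

$$W(z):=\sum_i\Theta_i(z)o_io_i^\top=Q(z)\,(I-\rho z\,\nu\nu^\top).\tag{10}$$

*Here $|\langle\nu,o_i\rangle|=d^{-1/2}$ for all $i$, and $1+\frac12e^{-12/\chi}\le\rho\le2$. The symbol $Q$ satisfies $Q(0)=I$ and $\|Q^{\pm1}\|\le\Gamma:=e^{C/\chi}$, with $C$ universal.*

*Proof.* **Step 1: The rotation.** Put

$$\gamma=\frac{\ln(1+\varepsilon)}\pi,\quad\vartheta_0=2\arctan\frac1{\sqrt n},\quad a=\frac{\vartheta_0}{2\gamma},\quad\zeta_0=\tanh a,\quad\zeta_1=\tanh\frac{3a}2 .$$

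Then $2/\chi\le a\le4/\chi$ and $\zeta_0>0.96$. Both $\zeta_1-\zeta_0$ and $1-\zeta_1^2$ are at least $e^{-3a}$. Define

$$\zeta(z)=\frac{\zeta_1z}{2-z},\qquad\vartheta(z)=2\gamma\operatorname{artanh}\zeta(z),\qquad\Theta=e^{\vartheta J},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

On the closed disc, $|\zeta|\le\zeta_1$ and $\operatorname{Re}\zeta\ge-1/3$. Hence $|\operatorname{Re}\vartheta|\le3\vartheta_0/2\le3\pi/4$ and $|\operatorname{Im}\vartheta|\le\pi\gamma/2$. The latter bound gives $\|\Theta^{\pm1}\|^2\le1+\varepsilon$.

**Step 2: The switching pattern.** A tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$ is a symmetric $n\times n$ Hadamard matrix with all row sums $\sqrt n$. For $n=1$ take the matrix $(1)$. Each row $h$ supplies two pairs $(o_i,S_i)$:

$$\Big(\frac h{\sqrt n}\otimes e_1,\ \operatorname{diag}\frac{\mathbf 1+h}2\Big),\qquad\Big(\frac h{\sqrt n}\otimes e_2,\ \operatorname{diag}\frac{\mathbf 1-h}2\Big).$$

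Let $P=\mathbf 1\mathbf 1^\top/n$. Since $\operatorname{diag}(\mathbf 1\pm h)h=h\pm\mathbf 1$ and $\sum_hh=\sqrt n\,\mathbf 1$,

$$\sum_i(S_i\otimes I)o_io_i^\top=\tfrac12\big(I+\sqrt n\,P\otimes\operatorname{diag}(1,-1)\big).$$

It follows that

$$W=(I\otimes e^{\vartheta J/2})\Big[\cos\tfrac\vartheta2\,I+\sqrt n\sin\tfrac\vartheta2\;P\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big].$$

The bracket is diagonal in a fixed orthonormal basis. On $\mathbf 1\otimes(1,\pm1)$ its eigenvalues are

$$m_\pm=\sqrt{1+n}\,\sin\frac{\vartheta_0\pm\vartheta}2 .$$

Its other eigenvalues equal $\cos(\vartheta/2)$, whose modulus is $\asymp1$.

**Step 3: The unique zero.** The numbers $(\vartheta_0\pm\vartheta)/2$ lie in the rectangle $|\operatorname{Re}w|\le5\pi/8$, $|\operatorname{Im}w|\le1$, where $|\sin w|\asymp|w|$. On $|\zeta|\le\zeta_1$, the derivative of $\operatorname{artanh}$ has real part at least $1/2$ and modulus at most $e^{3a}$. The same bounds hold for its difference quotients. As $\gamma\sqrt n\asymp\chi$, we obtain

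$$e^{-C/\chi}|\zeta_0\pm\zeta|\le|m_\pm|\le e^{C/\chi}|\zeta_0\pm\zeta| .$$

Now $|\zeta_0+\zeta|\asymp1$, whereas

$$\zeta_0-\zeta(z)=\frac{2\zeta_0(1-\rho z)}{2-z},\qquad\rho=1+\frac{\zeta_1-\zeta_0}{2\zeta_0}.$$

Take $\nu=\mathbf 1\otimes(1,-1)/\sqrt d$, and obtain $Q$ from $W$ by replacing $m_-$ with $m_-/(1-\rho z)$. The singularity is removable, and the stated bounds follow. ∎

For the rest of this appendix, $M$ is large and $\mathcal H_j$ is the spectral subspace of $A_0$ for $[M^{-j},2M^{-j}]$, where $j\ge1$. Put $\mathcal H_{\rm b}=\bigoplus_j\mathcal H_j$ and $t_j=\lceil M^{j+1/2}/\eta\rceil$.

**Lemma 11 (Long Phases Are Oblique Projections).** *Let $B$ be symmetric on $\mathcal H_{\rm b}$ with $\|B-I\|\le\varepsilon\le1/2$. Let $\Pi_j$ be the projection onto $\mathcal H_{>j}$ along $B\mathcal H_{\le j}$. Then, on $\mathcal H_{\rm b}$,*

$$\|(I-\eta BA_0)^{t_j}-\Pi_j\|\le CM^{-1/2},\qquad\|\Pi_j\|\le(1-\varepsilon^2)^{-1/2}.$$

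*Proof.* Split $A_0=A_{\le j}+A_{>j}$. Conjugation by $B^{1/2}$ turns $I-\eta BA_0$ into the contraction $I-\eta B^{1/2}A_0B^{1/2}$. Dropping $A_{>j}$ changes its $t_j$-th power by at most $C\eta t_jM^{-j-1}\le CM^{-1/2}$.

The nonzero eigenvalues of $B^{1/2}A_{\le j}B^{1/2}$ are at least $M^{-j}/2$. The remaining power is thus within $e^{-\sqrt M/2}$ of the orthogonal projection onto the kernel $B^{-1/2}\mathcal H_{>j}$. Conjugating this projection back gives $\Pi_j$.

For the norm bound, write $y=\Pi_jy+Bh$ with $h\in\mathcal H_{\le j}$. The sine of the angle between $h$ and $Bh$ is at most $\varepsilon$, and $\Pi_jy\perp h$. Therefore

$$\|y\|^2\ge\|\Pi_jy\|^2-2\varepsilon\|\Pi_jy\|\|Bh\|+\|Bh\|^2\ge(1-\varepsilon^2)\|\Pi_jy\|^2 .\qquad∎$$

### C.2 Proof of Theorem 4 (Exponent Loss at Every Amplitude)

Let $n$ be the largest power of $4$ with $n\le\min\{K/2,\varepsilon^{-2}\}$, and apply Lemma 10. Then $1/\chi\le2+3/(\varepsilon\sqrt K)$.

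**Step 1: The domains.** Write the component of $f_0=A_0^{1/2}\theta^\star$ in $\mathcal H_j$ as $\phi_ju_j$, with $\|u_j\|=1$ and $\phi_j>0$. By (3), $\phi_j\asymp M^{-j\beta/2}$, uniformly for large $M$.

Let $\mathcal U$ be the closed span of the $u_j$. Identify it isometrically with the space of square-summable power series over $\mathbb R^n\otimes\mathbb R^2$, through

$$u_{\ell d+i}\longleftrightarrow z^\ell o_i\qquad(\ell\ge0,\ 1\le i\le d).$$

The coordinates of $\mathbb R^n$ split this space into $n$ orthogonal *channels*. On one channel, let $L$ be multiplication by $\Theta$, and put $D=(LL^*-I)/\varepsilon$. Then $\|D\|\le1$.

Give each channel two domains, with $E_k=(I\pm D)/2$ on that channel and $E_k=0$ on the other channels. The remaining $K-2n$ domains have $E_k=0$ on $\mathcal U$. On $\mathcal U^\perp$, set every $E_k=I/K$. These operators are positive semidefinite and sum to $I$, so $A_k=KA_0^{1/2}E_kA_0^{1/2}$ defines Gaussian domains with $A=A_0$.

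In *mixture $i$*, the two domains of channel $m$ receive $\sigma_k=\pm\varepsilon(S_i)_{mm}$, and the remaining domains receive $\sigma_k=0$. The weights sum to one. The corresponding operator $B$ equals $I$ on $\mathcal U^\perp$. On $\mathcal U$ it equals $L_iL_i^*$, where $L_i$ is multiplication by $\Theta_i$.

*Phase $j=\ell d+i$* consists of $t_j$ steps of mixture $i$. Training will run the phases in decreasing order of $j$, so the adjoint propagator runs them in increasing order. All these operators preserve $\mathcal H_{\rm b}$.

**Step 2: One ideal cycle.** Replace each adjoint phase by its projection $\Pi_j$ from Lemma 11. On $\mathcal H_{\rm b}\cap\mathcal U^\perp$ this is an orthogonal projection.

Since $\Theta_i(0)=I$, the operator $L_i$ is unit lower triangular in the basis $(u_j)$. Hence $L_iL_i^*$ and $L_i$ map $\operatorname{span}(u_1,\dots,u_j)$ onto the same subspace. If $y\in\mathcal U$ has no component before $u_j$, it follows that

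$$\Pi_jy=y-\langle y,u_j\rangle L_iu_j .$$

The vector $L_iu_j-u_j$ involves only powers of $z$ above $z^\ell$, so the other coordinates of the current cycle are unchanged. The phases $\ell d+1,\dots,\ell d+d$ therefore send $z^\ell Y(z)$ to $z^\ell\big(Y(z)-W(z)Y(0)\big)$. Write $Y=QZ$. By (10), the result is $z^{\ell+1}QZ^+$, where

$$Z^+(z)=\frac{Z(z)-Z(0)}z+\rho\,\langle Z(0),\nu\rangle\,\nu .\tag{11}$$

This is a backward shift with one expanding coordinate.

**Step 3: Growth at finite separation.** Since $d\varepsilon^2\le2$, Lemma 11 bounds every product of at most $d$ of the projections by a universal constant. If $dM^{-1/2}\le1$, telescoping shows that a true cycle differs from the ideal one by at most $\delta=CdM^{-1/2}$ in operator norm.

Decompose the state after $\ell$ true cycles as

$$y=y_{\rm f}+y_\perp+z^\ell QZ,\qquad y_{\rm f}\in\mathcal H_{\le\ell d},\quad y_\perp\in\mathcal H_{>\ell d}\cap\mathcal U^\perp .$$

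Put $\alpha=\langle Z(0),\nu\rangle$, $b^2=\|Z-\alpha\nu\|^2+\|y_\perp\|^2$ and $\kappa=(\rho-1)/(4d)$. We claim that for large $M$ the conditions

$$\alpha>0,\qquad b\le\kappa\alpha,\qquad\|y_{\rm f}\|\le3\Gamma\delta\alpha\tag{12}$$

are preserved by a cycle. For small $\delta$ they imply $\|y\|\le3\Gamma\alpha$.

By (11), the ideal cycle applied to $y-y_{\rm f}$ produces values $\alpha^+\ge\rho\alpha-b$ and $b^+\le b$. The true image of $y$ differs from this vector by at most $\delta\|y\|+C\|y_{\rm f}\|\le C\Gamma\delta\alpha$. This changes $\alpha^+$ and $b^+$ by at most $C\Gamma^2\delta\alpha$. Choose $M$ so that $C\Gamma^2\delta\le\kappa^2$. The true values then satisfy

$$\alpha^+\ge(\rho-2\kappa)\alpha\ge\frac{1+\rho}2\,\alpha,\qquad b^+\le\kappa(1+\kappa)\alpha\le\kappa\alpha^+ .$$

The ideal image of $y$ has no component in $\mathcal H_{\le(\ell+1)d}$, so $\|y_{\rm f}^+\|\le\delta\|y\|\le3\Gamma\delta\alpha^+$. This proves the claim.

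Start from $y^{(0)}=Q\nu$, which has $\alpha=1$ and norm at most $\Gamma$. After $\ell$ cycles, the state $y^{(\ell)}$ satisfies (12) with $\alpha\ge((1+\rho)/2)^\ell$.

**Step 4: Pairing with the teacher.** Train for $t_{\ell d}$ steps on the uniform mixture, and then run the phases $\ell d,\ell d-1,\dots,1$. The total budget satisfies $\eta T\asymp M^{\ell d+1/2}$, and there are $O(\ln T)$ switches. By construction,

$$\langle\mathbb Ef_T,y^{(0)}\rangle=\langle(I-\eta A_0)^{t_{\ell d}}f_0,\ y^{(\ell)}\rangle .$$

Let $j=\ell d+1$. The uniform phase damps band $j-m$, for $m\ge1$, by a factor at most $\exp(-M^{m-1/2})$. It changes band $j$ by a relative amount $O(M^{-1/2})$. The slower bands have total norm $O(\phi_jM^{-\beta/2})$. The component of $(I-\eta A_0)^{t_{\ell d}}f_0$ in $\mathcal H_{\rm b}$ is therefore

$$\phi_j\big(u_j+O(M^{-\beta/2})\big),$$

with a constant depending only on the task.

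Since $Q(0)=I$, (12) gives $|\langle u_j,y^{(\ell)}\rangle|\ge\alpha/\sqrt d-b\ge\alpha/(2\sqrt d)$. If $\Gamma\sqrt d\,M^{-\beta/2}$ is small enough, the pairing has modulus at least $\phi_j\alpha/(4\sqrt d)$. By Jensen's inequality,

$$\mathcal E_T\ge\|\mathbb Ef_T\|^2\ge\frac{\phi_j^2\alpha^2}{16d\,\Gamma^2}\ge cM^{-2}(\eta T)^{-\beta+\Delta},\qquad\Delta=\frac{2\ln\frac{1+\rho}2}{d\ln M}.\tag{13}$$

Here we used $d\,\Gamma^2\le M$, which follows from the choice in Step 3.

**Step 5: The exponent.** All requirements on $M$ can be met with $\ln M\le C'(\ln d+1/\chi)$, where $C'$ depends only on the task. Since $d\le2\varepsilon^{-2}$ and $\rho-1\ge\frac12e^{-12/\chi}$,

$$\Delta\ge\frac{c\,\varepsilon^2e^{-13/\chi}}{\ln(1/\varepsilon)} .$$

The bound $1/\chi\le2+3/(\varepsilon\sqrt K)$ completes the proof. ∎

### C.3 Proof of Proposition 7 (Maximal Loss with Two Domains)

**Step 1: The domains.** Let $a_j$ be the normalized component of $\theta^\star$ in $\mathcal H_j$, and put $a_0=0$. Let $\Pi$ be the orthogonal projection onto the complement of all the $a_j$. Take uniform $\pi$ and

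$$A_k=\Pi A_0\Pi+\sum_{j\ge1,\ j\equiv k\ (\mathrm{mod}\ 2)}M^{-j}(a_j-a_{j-1})(a_j-a_{j-1})^\top,\qquad k=1,2 .$$

For $x_0=0$, the triangle inequality places $\sum_jM^{-j}(x_j-x_{j-1})^2$ within factors $(1\pm M^{-1/2})^2$ of $\sum_jM^{-j}x_j^2$. Also $A_0\asymp M^{-j}I$ on $\mathcal H_j$. Hence $A\asymp A_0$.

**Step 2: The relay.** For $j=\ell,\ell-1,\dots,2$, train for $\lceil M^j/\eta\rceil$ steps on the domain $k\equiv j$. Then $T\asymp M^\ell$. For $\ell\ge3$, each domain receives a fraction of the budget that is bounded below independently of $\ell$. By Lemma 1, the shuffle has risk $\asymp T^{-\beta}$.

The coordinates $x_j=\langle\theta^\star-\mathbb E\theta_t,a_j\rangle$ start positive, with $x_j\asymp M^{j(1-\beta)/2}$. They evolve by matrices with nonnegative entries. Phase $j$ preserves $x_j+x_{j-1}$ and multiplies $x_j-x_{j-1}$ by a number in $[0,e^{-2}]$. It therefore leaves $x_{j-1}$ at least one third of the preceding value of $x_j$. At the end, $x_1\gtrsim3^{-\ell}M^{\ell(1-\beta)/2}$, and so

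$$\mathcal E_T\gtrsim M^{-1}x_1^2\gtrsim T^{\,1-\beta-\ln9/\ln M}.$$

Choosing $M\ge9^{1/\delta}$ proves the proposition. ∎
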